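\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\hRad}{\widehat{\mathrm{Rad}}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\dd}{\,\mathrm{d}}

\title{One Integration by Parts: A Short Proof of the Rademacher Bound for Lipschitz Networks on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarkar (2025) states that bounded Lipschitz networks on a compact Riemannian manifold of dimension $d\ge2$ have Rademacher complexity $\mathcal{O}\big(n^{-1/d}\sqrt{d\log(L\sqrt n)+\psi}\,\big)$, where $\psi\ge0$ is a curvature penalty. We prove this bound in one page. Integration by parts along geodesics writes each value $f(x)$, up to a small error, as an inner product of $(f,\nabla f)$ with an explicit kernel, and Cauchy--Schwarz does the rest. The argument uses no covering numbers, chaining, Fourier series or heat kernel. It treats all dimensions together, including $d=2$, where the entropy integral cannot give the stated rate. It also yields explicit constants, dispenses with $\psi$, and removes the logarithm for $d\ge3$.
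\end{abstract}

\section{Introduction}

When data lie on a manifold, the generalization error of a Lipschitz network should be governed by the geometry of that manifold. The main theorem of Sarkar~\cite[Theorem 3.3]{sarkar} makes this quantitative. For a class $\F$ of bounded $L$-Lipschitz functions on a compact manifold of dimension $d\ge 2$, with sectional curvature at most $\kappa_{\max}$, it asserts that
\begin{equation}\label{eq:target}
\Rad_n(\F)\le C\,\frac{\sqrt{d\log(L\sqrt n)+\psi(\kappa_{\max},L)}}{n^{1/d}},
\end{equation}
where $\psi(\kappa,L)=\sqrt{|\kappa|}/L$ for $\kappa<0$ and $\psi=0$ otherwise. The constant $C$ is left implicit there. It has to depend on $L$ and on the volume (Section~\ref{sec:examples}).

The argument in~\cite{sarkar} goes through two covering estimates and Dudley's entropy integral. Its last step drops a term of order $(\log n)^{3/2}$, so it does not establish~\eqref{eq:target}. For $d\ge3$ one can repair it by evaluating the integral correctly. For $d=2$ one cannot: the entropy bound is then of order at least $\log n/\sqrt n$, while~\eqref{eq:target} asks for $\sqrt{\log n/n}$. That case is a form of the upper bound in the Ajtai--Koml\'os--Tusn\'ady (AKT) matching theorem. One is led to ask: \emph{\textbf{is there a single elementary computation that proves~\eqref{eq:target} in every dimension, directly on the manifold?}}

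This paper provides:
\begin{itemize}
\item A proof of~\eqref{eq:target} from one integration by parts, one power integral and Cauchy--Schwarz.
\item From the same computation, a stronger bound with explicit constants, valid for every sample of every size.
\item Examples showing that the dependence on $L$ and the volume is necessary, and that the entropy integral fails on surfaces.
\end{itemize}

\section{Related Work}

Multiscale arguments give the rate $n^{-1/d}$ for $d\ge3$. They go back to Dudley~\cite{dudley69} and were applied to Lipschitz classifiers by von Luxburg and Bousquet~\cite{vlb}. For the closely related Wasserstein problem, see Boissard and Le Gouic~\cite{blg} and, under lower curvature bounds, Junn\'e~\cite{junne}. At $d=2$ these covering arguments lose a factor $\sqrt{\log n}$.

The correct planar rate is due to Ajtai, Koml\'os and Tusn\'ady~\cite{akt} for uniform samples, and to Talagrand~\cite{talagrand} for arbitrary laws. Ambrosio, Stra and Trevisan~\cite{ast} treat uniform samples on closed surfaces by heat smoothing and the Poisson equation. Borda~\cite{borda} treats the quadratic cost on closed manifolds of any dimension, for laws bounded below, using Laplace eigenfunctions and heat kernel asymptotics. Recent work on the exact constant in the square~\cite{huang} also rests on spectral expansions and heat flow.

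The simplest earlier proof we know, and the closest to ours, is that of Bobkov and Ledoux~\cite{bl} for arbitrary laws on a cube. They pass to the torus, expand in Fourier series, apply Parseval and Cauchy--Schwarz, smooth with the heat kernel, and estimate a lattice sum. To reach~\eqref{eq:target} from there, one must also cut the manifold into bi-Lipschitz charts and extend the functions from each piece. The constant then depends on the atlas.

We keep the central idea of~\cite{ast,bl}: discard the smallest scales, pair $\nabla f$ with a vector field in $L^2$, and compute a second moment. The same pairing underlies the Coulomb transport inequalities of~\cite{chm,gz}. In these works the field is the gradient of a solution of Poisson's equation, and the Fourier or heat kernel analysis serves to regularize and estimate that solution. Our observation is that no equation needs to be solved. An explicit radial field supported in one geodesic ball suffices, because the random signs also control the local average that it leaves behind.

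The tools are classical. Our identity is Sobolev's integral representation in geodesic polar coordinates (compare~\cite[Lemma 7.16]{gt}). Replacing an electrical flow by an explicit flow along random rays is a familiar way to bound effective resistance~\cite[Chapter 2]{lp}. The final estimate is the usual Rademacher bound for linear classes~\cite{bm}. We claim only this combination and the explicit bound it gives, and no new rate in $n$.

\vspace{0.5em}
\noindent\textbf{Summary:} Covering arguments miss~\eqref{eq:target} on surfaces. The shortest known alternatives need either Fourier analysis and a reduction to charts, or heat kernel estimates. Here those steps are replaced by the fundamental theorem of calculus and the integral $\int t^{1-d}\dd t$.

\section{Methodology}

\subsection{Problem Setup}

The hypotheses are those of~\cite{sarkar}, except that no lower curvature bound is used.
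\begin{itemize}
\item $\M$ is a compact smooth Riemannian manifold without boundary, of dimension $d\ge2$, volume $V$ and injectivity radius $\inj(\M)>0$. Its sectional curvatures are at most $\kappa_{\max}$.
\item $\F$ is a nonempty class of functions $f:\M\to[-B,B]$ that are $L$-Lipschitz for the geodesic distance $d_g$, where $B,L>0$.
\item $\mu$ is an arbitrary probability measure on $\M$.
\end{itemize}
For $S=(x_1,\dots,x_n)\in\M^n$ and independent uniform signs $\sigma_i$, put
\[
\hRad_S(\F)=\E_\sigma\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i),
\qquad
\Rad_n(\F)=\E_{S\sim\mu^n}\hRad_S(\F).
\]

\subsection{Volume in Polar Coordinates}

Let $\omega_d$ be the volume of the Euclidean unit ball, and set
\[
(\rho,w)=
\begin{cases}
\big(\inj(\M),\ \omega_d\big), & \kappa_{\max}\le0,\\[3pt]
\big(\min\{\inj(\M),\,\pi/(2\sqrt{\kappa_{\max}})\},\ (2/\pi)^{d-1}\omega_d\big), & \kappa_{\max}>0.
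\end{cases}
\]
Around any $x\in\M$ we have polar coordinates $\exp_x(t\theta)$, with $0<t<\rho$ and $\theta$ a unit tangent vector. Write the volume element as $J(t,\theta)\dd t\dd\theta$, where $\mathrm{d}\theta$ is the uniform \emph{probability} measure on the unit sphere. The only geometric estimate we need is
\begin{equation}\label{eq:J}
J(t,\theta)\ge d\,w\,t^{d-1}\qquad(0<t<\rho).
\end{equation}
It follows from G\"unther's comparison theorem~\cite[\S III.4]{chavel}. In this range of $t$, that theorem gives $J\ge d\,\omega_d\,t^{d-1}$ if the sectional curvature is nonpositive, and $J\ge d\,\omega_d\,(\sin(\sqrt\kappa\,t)/\sqrt\kappa)^{d-1}$ if it is at most $\kappa>0$. In the second case use $\sin s\ge 2s/\pi$ on $[0,\pi/2]$.

The comparison theorem serves only to make the constants explicit. The Jacobian of $\exp_x$ is continuous on the tangent bundle and equals $1$ on the zero section. So for any positive $w<\omega_d$, compactness alone gives~\eqref{eq:J} for some $\rho>0$, which is enough for~\eqref{eq:target}.

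\subsection{Rademacher Complexity and Generalization}

\begin{theorem}[Rademacher Complexity Bound]\label{thm:main}
Let $\beta=\frac12\sqrt{\log n}$ if $d=2$, and $\beta=1/\sqrt{d(d-2)}$ if $d\ge3$. For every $n\ge1$ and every $S\in\M^n$,
\begin{equation}\label{eq:main}
\hRad_S(\F)\le(1+\beta)\,L\left(\frac{V}{wn}\right)^{1/d}+B\sqrt{\frac{V}{w\rho^d\,n}}.
\end{equation}
In particular, \eqref{eq:target} holds for every $\mu$ and every $n\ge\max\{e^4,L^{-4}\}$, with
\[
C=2LV^{1/d}+B\sqrt{V/(w\rho^d)}.
\]
\end{theorem}

For i.i.d.\ labelled data $(x_i,y_i)$ with $x_i\sim\mu$, let $R(f)$ and $\hat R_n(f)$ be the population and sample means of $\ell(f(x),y)$.

\begin{corollary}[Generalization Error Bound]\label{cor:gen}
Suppose that $\ell$ is $L_\ell$-Lipschitz in its first argument, and that the losses $\ell(f(x),y)$ lie in an interval of length $b$. With probability at least $1-\delta$,
\[
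\sup_{f\in\F}|R(f)-\hat R_n(f)|\le2L_\ell\,\Rad_n(\F)+b\sqrt{\frac{\log(2/\delta)}{2n}},
\]
and $\Rad_n(\F)$ obeys the bounds of Theorem~\ref{thm:main}.
\end{corollary}

Taking $b=3B$ gives the corollary in~\cite{sarkar}, where the range of the loss is not specified. Some bound on the range is needed, as $\ell(a,y)=a+Ky$ with random $y=\pm1$ and large $K$ shows.

\subsection{Discussion}

For $\kappa_{\max}\le0$, curvature does not appear in~\eqref{eq:main}. Thus no penalty for negative curvature is needed once the volume and injectivity radius are given. For any curvature, the second term of~\eqref{eq:main} is of lower order than the first, so~\eqref{eq:target} holds with $C=3LV^{1/d}$ for all large $n$.

The statement in~\cite{sarkar} also quotes, as an intermediate step, Dudley's general inequality
\begin{equation}\label{eq:dudley}
\Rad_n(\F)\le\inf_{\alpha>0}\left\{4\alpha+\frac{12}{\sqrt n}\int_\alpha^B\sqrt{\log N(\epsilon)}\dd\epsilon\right\}.
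\end{equation}
Here $N(\epsilon)$ is the sup-norm covering number of $\F$, and the integral is zero if $\alpha>B$. Our proof makes no use of~\eqref{eq:dudley}. We recall its standard derivation at the end so that the whole statement is covered. All proofs are in the Appendix.

\section{Examples}\label{sec:examples}

Flat tori, on which $\psi=0$, justify the two claims made in the Introduction about the constant and about the entropy integral.

\begin{proposition}[Flat Tori]\label{prop:torus}
Let $\M$ be a flat torus, let $\mu$ be uniform, and let $\F$ consist of all $L$-Lipschitz functions bounded by $B$.
\begin{enumerate}
\item[(a)] For every $n$, $\Rad_n(\F)\ge\frac12\min\big\{B,\ \frac L4\,(V/(\omega_dn))^{1/d}\big\}$.
\item[(b)] If $d=2$, the right side of~\eqref{eq:dudley} is at least $c\log n/\sqrt n$ for large $n$, with $c>0$ independent of $n$.
\end{enumerate}
\end{proposition}

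In (a), take $B=V=1$ and $L=n^{1/d}$, or take $B=L=1$ and $V=n$. The complexity stays bounded away from zero, while the fraction in~\eqref{eq:target} tends to zero. Hence $C$ must depend on both $L$ and $V$. Part (a) also shows that, for $d\ge3$ and large $n$, the bound~\eqref{eq:main} is sharp on flat tori up to an absolute constant.

\section{Future Work}

\begin{itemize}
\item \textbf{Local geometry:} The radius $\rho$ could vary with the sample point. This may help when the manifold has thin parts that carry little data.
\item \textbf{Architecture:} Theorem~\ref{thm:main} uses only the bounds $L$ and $B$. By Proposition~\ref{prop:torus}(a), rates faster than $n^{-1/d}$ require more information about the network or the data.
\end{itemize}

\section{Conclusion}

Up to an error of order $n^{-1/d}$, a Lipschitz class on a compact manifold is a linear class with an explicit feature map. Computing the norm of that map proves~\eqref{eq:target}, in a stronger form, for all $d\ge2$.

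\appendix
\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:main} (Rademacher Complexity Bound)}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, of functions or of vector fields, with respect to Riemannian volume. Each $f\in\F$ is differentiable almost everywhere with $|\nabla f|\le L$ (Rademacher's theorem). Hence $\|f\|\le B\sqrt V$ and $\|\nabla f\|\le L\sqrt V$. Put
\[
r=\left(\frac V{wn}\right)^{1/d},\qquad h(t)=(t/\rho)^d .
\]
Integrating~\eqref{eq:J} gives $w\rho^d\le V$, that is, $\rho\le rn^{1/d}$.

\medskip
\emph{Step 1: Integrate by Parts Along Geodesics.}
Fix $x\in\M$ and $f\in\F$. For each direction $\theta$, the function $u(t)=f(\exp_x(t\theta))$ is $L$-Lipschitz. Integrating the derivative of $(1-h)u$ over $[0,\rho]$ gives
\begin{equation}\label{eq:parts}
f(x)=\int_0^\rho h'u\dd t-\int_0^\rho(1-h)\,u'\dd t .
\end{equation}
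The range $t\le r$ contributes at most $Lr$ in absolute value to the second integral. For almost every $(t,\theta)$ we have $u'=\nabla f\cdot\partial_t$, where $\partial_t$ is the unit radial field. Define a function and a vector field on the ball of radius $\rho$ about $x$ by
\[
p_x=\frac{h'(t)}{J},\qquad v_x=-\frac{1-h(t)}{J}\,\mathbf 1_{\{t>r\}}\,\partial_t,
\]
and extend both by zero. Neither depends on $f$. Since the volume element is $J\dd t\dd\theta$, averaging~\eqref{eq:parts} over $\theta$ yields
\begin{equation}\label{eq:linear}
\big|f(x)-\langle f,p_x\rangle-\langle\nabla f,v_x\rangle\big|\le Lr .
\end{equation}

\medskip
\emph{Step 2: Bound the Two Norms.}
By~\eqref{eq:J}, $p_x\le1/(w\rho^d)$. As $p_x\ge0$ has integral $1$, it follows that $\|p_x\|^2\le1/(w\rho^d)$. By~\eqref{eq:J} again, and $\rho\le rn^{1/d}$,
\[
\|v_x\|^2\le\iint_{r<t<\rho}\frac{\mathrm{d}t\dd\theta}{J}
\le\frac1{d\,w}\int_r^{rn^{1/d}}t^{1-d}\dd t
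\le\frac{\beta^2r^{2-d}}{w}.
\]
Indeed, the last integral equals $\frac12\log n$ if $d=2$, and is at most $r^{2-d}/(d-2)$ if $d\ge3$.

\medskip
\emph{Step 3: Apply Cauchy--Schwarz.}
By~\eqref{eq:linear}, for every choice of signs and every $f\in\F$,
\[
\Big|\sum_i\sigma_if(x_i)\Big|\le nLr+B\sqrt V\,\Big\|\sum_i\sigma_ip_{x_i}\Big\|+L\sqrt V\,\Big\|\sum_i\sigma_iv_{x_i}\Big\| .
\]
The right side does not depend on $f$. In any Hilbert space $\E\|\sum_i\sigma_iz_i\|^2=\sum_i\|z_i\|^2$, so $\E\|\sum_i\sigma_iz_i\|\le\sqrt n\max_i\|z_i\|$. Step 2 now gives
\[
\hRad_S(\F)\le Lr+B\sqrt{\frac V{w\rho^dn}}+L\beta\sqrt{\frac{V}{wn}\,r^{2-d}} .
\]
The last square root equals $r$, which proves~\eqref{eq:main}.

\medskip
\emph{Step 4: Rewrite in the Form~\eqref{eq:target}.}
Let $n\ge\max\{e^4,L^{-4}\}$. Then $\log(L\sqrt n)\ge\frac14\log n\ge\max\{1,\beta^2\}$. The unit ball contains a cube of side $2/\sqrt d$, so $w^{-1/d}\le\frac\pi2\,\omega_d^{-1/d}\le\sqrt d$. The first term of~\eqref{eq:main} is therefore at most $2LV^{1/d}n^{-1/d}\sqrt{d\log(L\sqrt n)}$. In the second, use $n^{-1/2}\le n^{-1/d}\sqrt{d\log(L\sqrt n)}$. Averaging over $S$ and using $\psi\ge0$ gives~\eqref{eq:target}. \qed

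\paragraph{Remarks.}
\begin{enumerate}
\item Step 3 also covers the definition of Rademacher complexity that has an absolute value inside the supremum.
\item The kernels vanish outside the $\rho$-neighbourhood of the sample. So~\eqref{eq:main} also holds for samples in a bounded subset $A$ of Euclidean or hyperbolic space, with $w=\omega_d$, any $\rho>0$, and $V$ the volume of the $\rho$-neighbourhood of $A$.
\end{enumerate}

\subsection*{Proof of Corollary~\ref{cor:gen} (Generalization Error Bound)}

We use two textbook facts~\cite[Theorem 3.3 and Lemma 5.7]{mrt}. First, if a class $\mathcal G$ takes values in an interval of length $b$, then with probability at least $1-\delta/2$ over an i.i.d.\ sample $(z_i)$,
\[
\sup_{g\in\mathcal G}\Big(\E g-\frac1n\sum_ig(z_i)\Big)\le2\,\Rad_n(\mathcal G)+b\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
Second, composing each value $f(x_i)$ with an $L_\ell$-Lipschitz map, which may depend on $i$, multiplies the empirical Rademacher complexity by at most $L_\ell$. Apply both facts to the loss class and to its negative, and take a union bound. \qed

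\subsection*{Proof of Proposition~\ref{prop:torus} (Flat Tori)}

For $0<a\le B$, call $\max\{a-L\,d_g(\cdot,x),0\}$ the tent of height $a$ at $x$. Any signed sum of such tents, with centres at least $2a/L$ apart, belongs to $\F$.

\medskip
\emph{Part (a).}
Let $r=(V/(\omega_dn))^{1/d}$ and $a=\min\{B,Lr/4\}$. Call $x_i$ isolated if no other sample point lies within distance $r/2$. This fails with probability at most $n\omega_d(r/2)^d/V\le\frac12$. Place a tent of height $a$ and sign $\sigma_i$ at each isolated $x_i$, and let $f$ be the sum. Then $\sigma_if(x_i)$ equals $a$ at the isolated points and $0$ at the others. Hence $\Rad_n(\F)\ge a/2$.

\medskip
\emph{Part (b).}
For $\epsilon$ below some $\epsilon_0\le B/2$, the torus contains $m\ge c_1\epsilon^{-2}$ points that are at least $4\epsilon/L$ apart. Signed sums of tents of height $2\epsilon$ at these points give $2^m$ functions at mutual distance $4\epsilon$. Thus $\sqrt{\log N(\epsilon)}\ge c_2/\epsilon$. If $\alpha\le n^{-1/4}$, the integral in~\eqref{eq:dudley} is at least $c_2\log(\epsilon_0n^{1/4})$. If $\alpha>n^{-1/4}$, the term $4\alpha$ alone exceeds $\log n/\sqrt n$ for large $n$. \qed

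\subsection*{Dudley's Inequality~\eqref{eq:dudley} (Not Used Above)}

This is the standard chaining argument~\cite{dudley67}. Since $\Rad_n(\F)\le B$, we may assume $\alpha<B/4$. Let $\epsilon_j=2^{-j}B$ and choose $m\ge1$ with $2\alpha<\epsilon_m\le4\alpha$. For $f\in\F$, let $f_0=0$, and for $j\ge1$ let $f_j$ be a nearest point to $f$ in a fixed smallest $\epsilon_j$-cover. The remainder $f-f_m$ contributes at most $4\alpha$.

Massart's lemma~\cite[Theorem 3.7]{mrt} says that $K$ functions bounded by $a$ have Rademacher complexity at most $a\sqrt{2\log K/n}$. The increments $f_j-f_{j-1}$ are bounded by $3\epsilon_j$, and there are at most $N(\epsilon_j)^2$ of them. They therefore contribute at most
\[
6\epsilon_j\sqrt{\frac{\log N(\epsilon_j)}n}\le\frac{12}{\sqrt n}\int_{\epsilon_{j+1}}^{\epsilon_j}\sqrt{\log N(\epsilon)}\dd\epsilon .
\]
Sum over $1\le j\le m$ and use $\epsilon_{m+1}>\alpha$. \qed

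\end{document}
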